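# Gradient flow for multi-task learning with $r+1$ samples per task

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task networks trained by gradient methods often succeed with very few samples per task. We study this phenomenon when $T$ regression tasks share an $r$-dimensional linear representation of $d$ Gaussian features. Existing guarantees for training the factorized model on finitely many tasks require a number of samples per task that grows with $T$ or $d$. We prove that unregularized gradient flow, from a vanishing random initialization and at any width at least $r$, recovers all tasks from $r+1$ noiseless samples each. It suffices that the task covariance has separated eigenvalues and that $T$ is polynomially large in $d$. No estimator succeeds with $r$ samples per task. In large dimension, the trace norm and every other unitarily invariant norm still fail with $2r$. With noise and $r+2$ samples per task, early stopping attains the error of the oracle that knows the representation, leading constant included.

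## 1. Introduction

The usual way to learn many related tasks is to give them a common layer, attach one head per task, and run gradient descent on the total loss. This can work even when no task has enough data to be learned alone. Its simplest model consists of $T$ linear regressions in dimension $d$, with $m$ samples each, whose parameter matrix $M^*$ has a small rank $r$.

Boursier, Konobeev and Flammarion (2022) singled out the scarce data regime, where $m$ stays bounded as $T$ grows. The guarantees for the two-layer, or Burer–Monteiro, parametrization $M=UV^\top$ need $m$ to be at least of order $\log T$, so they analyzed the trace norm regularized estimator instead. Their bound holds for every $m$, but it does not reach the oracle that knows the shared subspace, and it does not vanish with the noise. Their simulations with $m=2r$ also suggest that noiseless recovery fails. This leaves the question: *how many samples per task does the training of the network itself need?*

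**Contributions.** We show that it needs no more than the best estimator.

**Theorem 1 (informal).** *Suppose that the features are Gaussian, the nonzero singular values of $M^*$ are separated, and $T$ is polynomially large in $d$. Let $M_\omega(s)$ be the product $UV^\top$ at time $s$ of gradient flow, for any width at least $r$ and a random initialization of scale $\omega$. With high probability:*

- *without noise and for $m\ge r+1$,* $\ \lim_{\omega\to0}\lim_{s\to\infty}M_\omega(s)=M^*$;
- *with noise of variance $\sigma^2$ and for $m\ge r+2$, the flow from small $\omega$ has a long plateau on which*
$$\frac1T\|M_\omega(s)-M^*\|_F^2=\frac{\sigma^2r}{m-r-1}+O(T^{-1/8}).$$

The flow uses neither a penalty nor the value of $r$. The quantity $\sigma^2r/(m-r-1)$ is the exact risk of least squares on the true subspace. Both conditions on $m$ are sharp: $M^*$ is not identifiable when $m\le r$, and this oracle has infinite risk when $m=r+1$ and $\sigma>0$.

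Section 5 derives the corresponding bound for a new task. Section 6 shows that, on the same noiseless data, all unitarily invariant norms fail for $r<m\le2r$. In this model, the implicit bias of gradient flow thus needs about half as many samples per task as trace norm regularization.

## 2. Model

**Notations.** We write $M^{(t)}$ for the $t$-th column of $M$, $G^+$ for the pseudo-inverse of $G$, and $(e_j)$ for the canonical basis. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, also written $\|\cdot\|_F$ for $d\times T$ matrices.

**Model.** For each task $t\in[T]$, we observe $X_t\in\mathbb R^{m\times d}$ and
$$y_t=X_tM^{*(t)}+\varepsilon_t ,$$
where $M^*\in\mathbb R^{d\times T}$ is a fixed matrix of rank $r<d$.

**Assumption 1 (Gaussian design).** The entries of the $X_t$ are $\mathcal N(0,1)$, those of the $\varepsilon_t$ are $\mathcal N(0,\sigma^2)$, and all are independent.

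**Assumption 2 (Separated spectrum).** We have $\max_t|M^{*(t)}|^2\le C_*$. The eigenvalues $\gamma_1\ge\dots\ge\gamma_d$ of $\Gamma=M^*M^{*\top}/T$ satisfy $\gamma_j-\gamma_{j+1}\ge\nu>0$ for all $j\le r$.

**Training.** For a width $K\ge r$, we run gradient flow on
$$(U,V)\in\mathbb R^{d\times K}\times\mathbb R^{T\times K}\ \mapsto\ \frac12\sum_{t=1}^T\big|y_t-X_t(UV^\top)^{(t)}\big|^2$$
from $\omega(U_0,V_0)$, and set $M_\omega(s)=U(s)V(s)^\top$.

Throughout, $c$ and $C$ are positive constants that depend only on $(m,r,\sigma,C_*,\nu)$ and may change from line to line.

## 3. Related work

Table 1 lists the closest guarantees. Tripuraneni et al. (2021) control local minima of the factorized loss inside a constraint set. Alternating methods converge from a spectral initialization (Thekumparampil et al., 2021; Nayer and Vaswani, 2023). These results use the rank and let $m$ grow with $T$. Ding et al. (2026) start from a random initialization, but assume that each $X_t$ is a near isometry, which forces $m\ge d$. Yüksel et al. (2024) allow excess width and finitely many samples per task, for first-order ANIL with infinitely many tasks.

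Spectral estimators locate the subspace from two samples per task (Duchi et al., 2022; Niu et al., 2024). They need far fewer tasks than our proof does, but their error at finite $T$ does not vanish with the noise.

| Estimator | Samples per task | Uses $r$ | Error vanishes with $\sigma$ |
|---|---|---|---|
| Trace norm (Boursier et al., 2022) | $1$ | no | not guaranteed |
| Spectral (Niu et al., 2024) | $2$ | yes | no |
| Burer–Monteiro (Tripuraneni et al., 2021) | $\Omega(r^4\log T)$ | yes | yes |
| Alternating minimization (Thekumparampil et al., 2021) | $\Omega(\log T)$ | yes | yes |
| **Gradient flow (Theorem 2)** | **$r+1$, or $r+2$ with noise** | **no** | **yes** |

*Table 1: Guarantees with few samples per task. The last row needs $T\ge\mathrm{poly}(d)$, Assumptions 1 and 2, and early stopping when $\sigma>0$ and $K>r$.*

Gunasekar et al. (2017) conjectured that gradient flow from a small initialization minimizes the trace norm. Arora et al. (2019) gave experimental evidence against this, and Razin and Cohen (2020) and Li et al. (2021) constructed counterexamples. Recovery from a small initialization is known under restricted isometry (Li et al., 2018; Stöger and Soltanolkotabi, 2021; Jin et al., 2023), a condition that fails here as soon as $m<d$.

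The picture behind our proof, in which the flow moves between saddle points and gains one rank at a time, is the greedy low-rank learning of Li et al. (2021). They justify it under assumptions on the trajectory, including an alignment condition at each saddle. We prove such conditions for scarce data and identify the saddles. The decoupled system of Appendix A.4 is in the spirit of Saxe et al. (2014). We also use the classical finite-length argument of Łojasiewicz (1963) and compound matrices (Muldowney, 1990).

## 4. Recovery by gradient flow

Let $M_k$ be obtained by running least squares on each task, restricted to the top $k$ eigenvectors of $\Gamma$. In particular, $M_r$ is the oracle estimator.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $m\ge r+2$, or that $m=r+1$ and $\sigma=0$. There are universal constants $c_0,c_1>0$ and a threshold $T_0=T_0(m,r,\sigma,C_*,\nu)$ such that, for $T\ge\max(T_0,d^{c_0})$, the following holds with probability at least $1-T^{-c_1}$.*

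*There are matrices $\hat M_k$ of rank $k$, for $1\le k\le r$, with $\|\hat M_k-M_k\|_F/\sqrt T\le CT^{-1/8}$. For every $K\ge r$ and Lebesgue-almost every $(U_0,V_0)$:*

1. *As $\omega\to0$, $M_\omega$ tends uniformly to $\hat M_k$ on a time interval whose length tends to infinity, for each $k$.*
2. *If $K=r$, then $\lim_{s\to\infty}M_\omega(s)=\hat M_r$ for all small enough $\omega$.*
3. *If $\sigma=0$, then $\hat M_r=M^*$, the flow converges for all small enough $\omega$, and $\lim_{\omega\to0}\lim_{s\to\infty}M_\omega(s)=M^*$.*

*Moreover, if $m\ge r+2$, then $\big|\frac1T\|\hat M_r-M^*\|_F^2-\frac{\sigma^2r}{m-r-1}\big|\le CT^{-1/8}$.*

There are two difficulties. First, some tasks have nearly singular designs on the relevant subspaces. Their heads are heavy tailed and converge slowly, so there is no strong convexity uniform in $T$. Section 4.3 replaces it by a uniform Łojasiewicz inequality. Second, the directions that are still microscopic must stay in the right order while the loss changes by a constant amount. This is the object of Section 4.4.

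### 4.1 The flow as a linear equation

After rotating the features, $\Gamma$ is diagonal. We view $(\theta,X,y,\varepsilon)$ as a function of the task, equal to $(M^{*(t)},X_t,y_t,\varepsilon_t)$ on task $t$. Let $\hat{\mathbb E}$ be the average over tasks and $\mathbb E$ its expectation. Under $\mathbb E$, the vector $\theta$ is independent of $(X,\varepsilon)$ and has second moment $\Gamma$. Unless stated otherwise, $\|f\|_p=(\hat{\mathbb E}|f|^p)^{1/p}$.

Replace $U$ by $T^{-1/4}U$, and let the head $a$ be $T^{1/4}$ times the row of $V$ attached to the task. A network $W=(U,a)$ is then a family of columns in $\mathbb R^d\times L^2(\hat{\mathbb E})$. We use the norms
$$\|W\|^2=|U|^2+\|a\|_2^2,\qquad \|W\|_+=|U|+\|a\|_{5/2}.$$
The residual is $\rho=y-XUa$ and the loss is $L=\frac12\|\rho\|_2^2$. Up to a linear change of time, the flow is
$$\dot W=-\nabla L(W)=S_\rho W,\qquad\text{where } S_\rho(u,f)=\big(\hat{\mathbb E}[X^\top\rho f],\ u^\top X^\top\rho\big)\tag{1}$$
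acts on each column. The operator $S_\rho$ is self-adjoint and linear in $\rho$. Its nonzero eigenvalues are plus and minus the square roots of the nonzero eigenvalues of $\hat{\mathbb E}[X^\top\rho\rho^\top X]$, so that $\|S_\rho\|=\sup_{|u|=1}\|\rho^\top Xu\|_2$.

The flow commutes with $W\mapsto WO$ for orthogonal $O$, and it conserves $U^\top U-\hat{\mathbb E}aa^\top$. A network is *balanced* if this matrix vanishes. On every task,
$$\tfrac{d}{ds}|a|^2=2\langle y-XUa,XUa\rangle\le|y|^2/2.\tag{2}$$

We set
$$\delta=T^{-1/16},\qquad D=d\log T.$$
The notation $x\lesssim x'$ means $x\le CD^{q}x'$ for a universal exponent $q$. Taking $c_0$ and $T_0$ large makes each such factor smaller than $T^{1/1000}$. "With high probability" means outside an event whose probability is at most a universal negative power of $T$. Constants $C_{\rm data}$ may depend on the data.

### 4.2 Saddle points

Let $g_j$ be the $j$-th column of $X$. For $0\le k\le r$, define
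$$G_k=[g_1,\dots,g_k],\qquad \alpha_k=G_k^+y,\qquad\rho_k=y-G_k\alpha_k,\qquad\kappa_k=\|G_k^+\|_{\rm op},$$
with $\kappa_0=0$. Put $k^*=\min(r,m-2)$. The letter $H$ denotes an *envelope*, that is, a function of the form
$$H=C(1+|y|+|G_r|)^C(1+\kappa_{k^*}),$$
whose constants may change from line to line. The only index above $k^*$ occurs in the *exceptional case* $k=r=m-1$. There $\sigma=0$, so $\rho_r=0$ and $\alpha_r$ is bounded. Hence $|\alpha_k|+\kappa_k|\rho_k|\le H$ for all $k\le r$.

Let $W_k$ be the factorization of $M_k$ with columns $(u_je_j,\alpha_{k,j}/u_j)$, where $u_j^4=\mathbb E\alpha_{k,j}^2$. For $k<j\le r$, set
$$\tau_k=\sigma^2+\sum_{i>k}\gamma_i,\qquad\lambda_{k,j}^2=(m-k)\big((m-k+1)\gamma_j+\tau_k\big),\qquad v_{k,j}=\frac1{\sqrt2}\Big(e_j,\frac{g_j^\top\rho_k}{\lambda_{k,j}}\Big).$$

**Lemma 3 (Saddles).** *With high probability, for each $0\le k\le r$ there is a balanced critical point $\hat W_k$ of width $k$, with product $\hat M_k$ of rank $k$ and operator $\hat S_k$, such that:*

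1. *$\|\hat W_k-W_k\|_+\lesssim\delta^2$ and $\|\hat M_k-M_k\|_F/\sqrt T\le C\delta^2$. The heads of $\hat W_k$ are bounded by $H$. If $\sigma=0$, then $\hat M_r=M^*$.*
2. *Every balanced factorization of $\hat M_k$ of width $k$ equals $\hat W_kO$ for an orthogonal $O$.*
3. *The top $r-k$ eigenvalues of $\hat S_k$ lie in $[c,C]$ and are separated by $c$ from each other and from the rest of the spectrum. Their unit eigenvectors $\hat v_{k,k+1},\dots,\hat v_{k,r}$, in decreasing order, satisfy $\|\hat v_{k,j}-v_{k,j}\|\lesssim\delta^2$.*

The proof is given in Appendix A.2.

### 4.3 Stability at fixed width

**Lemma 4 (Stability).** *With high probability, the following holds for networks of width $k$, for each $1\le k\le r$.*

1. *If $\|W-\hat W_k\|\le\delta$, then $0\le L(W)-L(\hat W_k)\le C_{\rm data}\|\nabla L(W)\|^2$.*
2. *For every $\eta>0$ there is $\eta'>0$, independent of $d$, $T$ and the data, with the following property. If $\|W(0)-\hat W_k\|_+\le\eta'$, then $\|S_{\rho(s)}-\hat S_k\|\le\eta$ for all $s\ge0$, and $W(s)$ converges to a factorization of $\hat M_k$.*

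The proof is given in Appendix A.3. The basin has constant radius because the heads keep a moment of order larger than two, which limits the influence of the ill-conditioned tasks.

### 4.4 Transitions between saddles

For a nonzero family of columns $Y$ and a unit vector $v$, define $\angle(Y,v)\in[0,\pi/2]$ by $\cos\angle(Y,v)=|v^\top Y|/\|Y\|$.

**Lemma 5 (Invariant cone).** *Let $\hat S$ be self-adjoint, with unit eigenvector $v$ for a simple eigenvalue $\lambda$ and the rest of its spectrum at most $\lambda-\chi$. Suppose that $\dot Y=S(s)Y$ and $\|S(s)-\hat S\|\le\eta<\chi\sin\varphi_0\cos\varphi_0$. If $\angle(Y,v)\le\varphi_0$ initially, then this remains true, and*
$$\Big|\tfrac{d}{ds}\log\|Y\|-\lambda\Big|\le\eta+2\|\hat S\|\varphi_0^2 .$$

*Proof.* Write $\varphi=\angle(Y,v)$. The operator $\hat S$ decreases $\log\tan\varphi$ at rate at least $\chi$, and the perturbation moves $Y/\|Y\|$ at speed at most $\eta$. Thus $\dot\varphi\le\eta-\chi\sin\varphi\cos\varphi$, which is negative at $\varphi_0$. The last claim follows from $\frac{d}{ds}\log\|Y\|=\langle SY,Y\rangle/\|Y\|^2$. ∎

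Let $\wedge^iJ$ be the family of exterior products of $i$ columns of $J$. Its norm is comparable to the product of the top $i$ singular values of $J$, up to a factor depending on the number of columns. If $\dot J=SJ$, then $\wedge^iJ$ solves a linear equation whose generator is self-adjoint and linear in $S$. The eigenvalues of this generator are the sums of $i$ eigenvalues of $S$ with distinct indices. Lemma 5 therefore applies, with $i\eta$ in place of $\eta$, to the angles
$$\varphi_{k,i}(J)=\angle\big(\wedge^iJ,\ \hat v_{k,k+1}\wedge\dots\wedge\hat v_{k,k+i}\big),\qquad1\le i\le r-k .$$

**Lemma 6 (Transition).** *Let $0\le k<r$ and $\ell=k+1$. With high probability, the following holds. Let $A(s)$ be a trajectory of width $\ell$ with residual $\rho(s)$, and let $\dot z_j=S_\rho z_j$ for $\ell<j\le r$. Suppose that the heads of $A(0)$ are bounded by $H\sqrt{\log T}$, and that*
$$\|A(0)-[W_k,\delta v_{k,\ell}]\|\lesssim\delta^2,\qquad\|z_j(0)-v_{k,j}\|\lesssim\delta^2 .$$
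*Then $A(s)$ converges to a factorization of $\hat M_\ell$, and for $1\le i\le r-\ell$,*
$$\limsup_{s\to\infty}\varphi_{\ell,i}\big([z_{\ell+1}(s),\dots,z_{\ell+i}(s)]\big)<\pi/2 .$$

The proof is given in Appendices A.4 and A.5. Its key point is that the part of the labels orthogonal to $g_1,\dots,g_\ell$ is not fitted during the transition. It keeps pushing each remaining signal direction the same way.

### 4.5 Proof of Theorem 2

Fix data for which Lemmas 3, 4 and 6 hold and $\max_t|X_t|\le CD$. Fix an initial direction whose inner products with $\hat v_{0,1},\dots,\hat v_{0,r}$ form an $r\times K$ matrix of rank $r$. This excludes a null set. Let $\omega_n\to0$. We prove the following statement by induction on $k\le r$.

> **(P$_k$)** Along a subsequence, there are times $s_n$ and orthogonal matrices $O_n$ such that $W_{\omega_n}(s_n)O_n=[A_n,J_n]$, where $A_n\to\hat W_k$, $J_n\to0$, and $\limsup_n\varphi_{k,i}(J_n)<\pi/2$ for all $i\le r-k$.

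Statement (P$_0$) holds with $s_n=0$. Assume (P$_k$) for some $k<r$, and put $\ell=k+1$.

**Alignment.** The network $[\hat W_k,0]$ is an equilibrium. For fixed $s$, the propagator of (1) from $s_n$ to $s_n+s$ therefore tends to $e^{s\hat S_k}$, which multiplies each $\tan\varphi_{k,i}$ by at most $e^{-cs}$. By a diagonal argument, we can delay $s_n$ so that (P$_k$) holds with $\varphi_{k,i}(J_n)\to0$. We take this time as the origin and drop the index $n$.

**Waiting at the saddle.** Follow $[A,J]$ until $\|J\|$ or $\|A-\hat W_k\|$ reaches $\delta$. During this phase,
$$\|S_\rho-\hat S_k\|\lesssim\|A-\hat W_k\|+\|J\|^2\lesssim\delta .\tag{3}$$
Apply Lemma 5 with $\varphi_0=\sqrt\delta$. For $i\le r-k$, the growth rate of $\|\wedge^iJ\|$ is the sum of the top $i$ eigenvalues of $\hat S_k$, up to an error $\lesssim\delta$. In particular, $\|J\|$ grows exponentially at a rate in $[c,C]$.

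If $k\ge1$, let $E=L(A)-L(\hat W_k)$ be the excess loss of $A$ alone. We have $\dot A=-\nabla L(A)+f$ with $\|f\|\lesssim\|J\|^2$, and hence
$$2\dot E=\|f\|^2-\|\dot A\|^2-\|\nabla L(A)\|^2 .$$
By Lemma 4.1,
$$0\le E(s)\le E(0)e^{-s/C_{\rm data}}+\int_0^s\|f\|^2,\qquad\int_s^{s'}\|\dot A\|^2\le2E(s)+\int_s^{s'}\|f\|^2 .$$
Moreover $\int_0^s\|f\|^2\lesssim\|J(s)\|^4$. Apply Cauchy–Schwarz on unit intervals and sum the resulting geometric series. Since $E(0)\to0$, this gives
$$\|A(s)-\hat W_k\|\lesssim\|J(s)\|^2+o(1)\qquad(n\to\infty),\tag{4}$$
uniformly over the phase. The phase thus ends with $\|J\|=\delta$, and its duration tends to infinity. The bound (3) improves to $\lesssim\delta^2$, so Lemma 5 gives $\varphi_{k,i}(J)\lesssim\delta^2$.

When $\|J\|=1/T$, inequality (4) places every head within $2/\sqrt T$ of the corresponding head of $[\hat W_k,0]$. The phase ends at most $C\log T$ time units later. By (2), the heads are then bounded by $H\sqrt{\log T}$.

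**Leaving the saddle.** For $i\le r-k$, the ratio
$$\|\wedge^{i+1}J\|\,\|\wedge^{i-1}J\|\big/\|\wedge^iJ\|^2$$
decays at rate at least $c$ during the phase, by the spectral gaps. For $\wedge^{i+1}J$ this only uses an upper bound on the growth rate, which needs no alignment. The singular values $\beta_1\ge\beta_2\ge\cdots$ of $J$ at the end of the phase therefore satisfy
$$\beta_1\to\delta,\qquad\beta_{i+1}/\beta_i\to0\quad(1\le i\le r-k).\tag{5}$$

Rotate $J$ so that its columns are orthogonal with norms $\beta_i$. Along a subsequence, $A$ converges to some $A^\circ$, and the first $r-k$ normalized columns converge to orthonormal vectors $z_\ell,\dots,z_r$. By (5), $\varphi_{k,i}([z_\ell,\dots,z_{k+i}])\lesssim\delta^2$. The projectors on the spans of $z_\ell,\dots,z_{k+i}$ and of $\hat v_{k,\ell},\dots,\hat v_{k,k+i}$ thus differ by $\lesssim\delta^2$. Subtracting consecutive projectors and choosing signs yields $\|z_j-\hat v_{k,j}\|\lesssim\delta^2$.

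**Reaching the next saddle.** Restart the clock. By Lemma 3, we can apply Lemma 6 to $A(0)=[A^\circ,\delta z_\ell]$ and $z_{\ell+1},\dots,z_r$. The network $A(0)$ is balanced, because the conserved matrix is $O(\omega_n^2)$. Hence $A(s)\to\hat W_\ell O$ for some orthogonal $O$.

Fix $s$ and let $n\to\infty$. By continuous dependence, the full network at time $s$ tends to $[A(s),0]$. Let $J'$ consist of its last $K-\ell$ columns. By (5), for $i\le r-\ell$, the family $\wedge^iJ'/(\beta_2\cdots\beta_{i+1})$ tends to a family whose only nonzero member is $z_{\ell+1}(s)\wedge\dots\wedge z_{\ell+i}(s)$. Letting $s\to\infty$ slowly enough with $n$ proves (P$_\ell$). Since (P$_k$) involves exact limits, the exponents hidden in $\lesssim$ do not accumulate over $k$.

**Conclusion.** Every sequence $\omega_n\to0$ has a subsequence satisfying all the (P$_k$). Claim 1 follows because $[\hat W_k,0]$ is an equilibrium. Claim 2 follows from (P$_r$) and Lemma 4.2.

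If $\sigma=0$, the polynomial $L\ge0$ vanishes at $[\hat W_r,0]$. Łojasiewicz's inequality states that $L^{1-\vartheta}\le C'\|\nabla L\|$ near this point, for some $\vartheta>0$ and $C'<\infty$. A trajectory started close enough then has length at most $C'L(W(0))^\vartheta/\vartheta$, so it stays in the neighborhood and converges. By (P$_r$), this length tends to zero, which proves claim 3.

Finally, for $m\ge r+2$, we have $\frac1T\|M_r-M^*\|_F^2=\hat{\mathbb E}|G_r^+\varepsilon|^2$, whose mean is $\sigma^2r/(m-r-1)$. Lemma 9.4 below and Lemma 3.1 give the last claim. ∎

## 5. Meta-learning: a new task

Let $m\ge r+2$. Let $B$ and $\hat B$ be orthonormal bases of the column spaces of $M^*$ and $\hat M_r$. Consider a new task $\theta$ in the range of $B$, with $|\theta|^2\le C_*$ and $m$ fresh samples. Let $\hat\theta$ be its least squares estimate in the range of $\hat B$.

**Corollary 7.** *Conditionally on the event of Theorem 2,*
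$$\mathbb E\|\sin\Theta(B,\hat B)\|_F^2\le C\frac{\sigma^2d}T,\qquad\mathbb E|\hat\theta-\theta|^2\le\frac{\sigma^2r}{m-r-1}+C\frac{\sigma^2d}T .$$

*Proof.* The first bound follows from (8) in Appendix A.2. Let $x$ be the distance from $\theta$ to the range of $\hat B$. The omitted component acts as independent Gaussian noise, so the risk given $\hat B$ equals $x^2+(\sigma^2+x^2)r/(m-r-1)$. ∎

## 6. Lower bounds

**Proposition 8.** *Let $\sigma=0$ and let Assumption 1 hold.*

1. *Suppose that $m\le r$ and $M^*=\binom{I_r}{\Theta}\alpha$, where $(\Theta,\alpha)$ is drawn from any density. Every estimator then equals $M^*$ with probability zero.*
2. *Suppose that Assumption 2 holds, $r<m\le2r$, $d\ge(m+2)(r+1)$ and $T\ge T_0$. With high probability, the following holds for all unitarily invariant norms simultaneously. Every minimum norm interpolant $\hat M$, and every minimizer $\hat M$ of the squared loss plus a positive multiple of the norm, satisfies $\|\hat M-M^*\|_F\ge c\sqrt T$.*

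The proof is given in Appendix A.6. The density in the first part can be supported near any matrix that satisfies Assumption 2 strictly. The dimensions $d=100$, $r=5$, $m=10$ simulated by Boursier et al. (2022) fall in the range of the second part.

## 7. Conclusion

With many tasks, ordinary training of a two-layer linear network reaches the identifiability threshold of $r+1$ samples per task, and matches the oracle under noise. Norm penalties on the spectrum need more than $2r$ samples.

The result has three limitations. The exponent $c_0$ is large and not optimized, and we do not track how $T_0$ depends on $r$ or how small $\omega$ must be. The features are Gaussian. Finally, repeated eigenvalues of $\Gamma$ are not covered, since the intermediate saddles are then degenerate.

## References

- Arora, Cohen, Hu, Luo (2019). Implicit regularization in deep matrix factorization. NeurIPS.
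- von Bahr, Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist.
- Boursier, Konobeev, Flammarion (2022). Trace norm regularization for multi-task learning with scarce data. COLT.
- Ding, Du, Fang (2026). Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473.
- Duchi, Feldman, Hu, Talwar (2022). Subspace recovery from heterogeneous data with non-isotropic noise. NeurIPS.
- Gunasekar, Woodworth, Bhojanapalli, Neyshabur, Srebro (2017). Implicit regularization in matrix factorization. NeurIPS.
- Jin, Li, Lyu, Du, Lee (2023). Understanding incremental learning of gradient descent: a fine-grained analysis of matrix sensing. ICML.
- Li, Luo, Lyu (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR.
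- Li, Ma, Zhang (2018). Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT.
- Łojasiewicz (1963). Une propriété topologique des sous-ensembles analytiques réels. Colloques internationaux du CNRS.
- Muldowney (1990). Compound matrices and ordinary differential equations. Rocky Mountain J. Math.
- Nayer, Vaswani (2023). Fast and sample-efficient federated low rank matrix recovery from column-wise linear and quadratic projections. IEEE Trans. Inf. Theory.
- Niu, Su, Xu, Yang (2024). Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.
- Razin, Cohen (2020). Implicit regularization in deep learning may not be explainable by norms. NeurIPS.
- Saxe, McClelland, Ganguli (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR.
- Stöger, Soltanolkotabi (2021). Small random initialization is akin to spectral learning. NeurIPS.
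- Thekumparampil, Jain, Netrapalli, Oh (2021). Statistically and computationally efficient linear meta-representation learning. NeurIPS.
- Tripuraneni, Jin, Jordan (2021). Provable meta-learning of linear representations. ICML.
- Yüksel, Boursier, Flammarion (2024). First-order ANIL provably learns representations despite overparametrization. ICLR.

## Appendix A. Proofs

### A.1 Auxiliary lemmas

**Lemma 9 (Sampling).** *Under $\mathbb E$, envelopes have bounded moments of every order $p<3$, and $\kappa_r$ has bounded moments of every order $p<2$. Claims 1–3 below hold with high probability.*

1. *$\max_t(|X_t|+|y_t|)\le CD$, and $\kappa_{k^*}\le T^{0.34}$ on every task.*
2. *$\|\kappa_r\|_1\le C$, and $\|H\|_{20/7}\le C$ for any given envelope.*
3. *$\|XQ\|_{20}\le C|Q|$ for all matrices $Q$ with $d$ rows.*
4. *If a fixed function $f$ has at most $Cd^2$ coordinates and $|f|\le(1+|X|)^2H^2$, then the expectation of $|\hat{\mathbb E}f-\mathbb Ef|$ is $\lesssim T^{-1/4}$. In particular, this deviation is at most $\delta^2$ with high probability.*

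*Proof.* The diagonal entries of $(G_k^\top G_k)^{-1}$ are inverse $\chi^2_{m-k+1}$ variables. Hence $\mathbb P(\kappa_k>x)\le Cx^{-(m-k+1)}$. Together with Gaussian tails and Hölder's inequality, this gives the moment bounds and claim 1.

For independent centered variables $\xi_t$ and $1\le p\le2$, von Bahr and Esseen (1965) show that $\mathbb E|\sum_t\xi_t|^p\le2\sum_t\mathbb E|\xi_t|^p$. For scalar $f$, the expectation of $|\hat{\mathbb E}f-\mathbb Ef|$ is thus at most
$$4T^{1/p-1}(\mathbb E|f|^p)^{1/p}.\tag{6}$$
Take $p=1.04$ for claim 2 and $p=4/3$ for claim 4.

For claim 3, let $x$ be a row of $X$. The tensor $\hat{\mathbb E}x^{\otimes20}-\mathbb Ex^{\otimes20}$ has expected squared norm at most $Cd^{20}/T$. This settles the case of vectors $Q$. The triangle inequality in $L^{10}$ extends it to matrices. ∎

**Lemma 10 (Sign symmetry).** *Let $f$ and $f'$ be linear in $(\theta,\varepsilon)$ for fixed $X$, with square integrable coefficients. If the map $(g_j,\theta_j)\mapsto(-g_j,-\theta_j)$ reverses $f$ and preserves $f'$, then $\mathbb Eff'=0$.*

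*Proof.* The expectation depends on the law of $\theta$ only through $\Gamma$. The map preserves both $\Gamma$ and the law of $X$. ∎

### A.2 Proof of Lemma 3

Write $X=[G,Z]$ with $G=G_k$, and split $\theta=(\theta',\theta'')$ accordingly. Put $n=m-k$, $P=I-GG^+$ and $\tau=\sigma^2+|\theta''|^2$. Suppose first that $n\ge2$.

**Population moments.** Given $(\theta,G)$, the pair $(PZ,P\varepsilon)$ is a Gaussian sample of size $n$ in the range of $P$, independent of $(G^+Z,G^+\varepsilon)$. Also $\mathbb E(G^\top G)^{-1}=I/(n-1)$. Conditionally on $\theta$, we obtain
$$\mathbb EZ^\top\rho_k=n\theta'',\qquad\mathbb EZ^\top\rho_k\rho_k^\top Z=n(n+1)\theta''\theta''^\top+n\tau I,\qquad\mathbb E\alpha_k\alpha_k^\top=\theta'\theta'^\top+\frac{\tau I}{n-1}.\tag{7}$$

**The profile loss.** For $k\ge1$ and $\Theta\in\mathbb R^{(d-k)\times k}$, let
$$\phi(\Theta)=\tfrac12\hat{\mathbb E}\min_\alpha|y-(G+Z\Theta)\alpha|^2 .$$
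Then $\nabla\phi(0)=-\hat{\mathbb E}[Z^\top\rho_k\alpha_k^\top]$. With $f=Z\Theta\alpha_k$ and $b=\Theta^\top Z^\top\rho_k$, the Hessian is the Schur complement
$$\nabla^2\phi(0)[\Theta,\Theta]=\hat{\mathbb E}\min_e\big(|Ge+f|^2-2b^\top e\big)=\hat{\mathbb E}\big[|Pf|^2-b^\top(G^\top G)^{-1}b+2b^\top G^+f\big].$$
We use (7) and the identity $\mathbb E[ZQZ]=Q^\top$ for fixed $Q$. Given $\theta$, the three terms have means
$$n|\Theta\theta'|^2+\frac{n\tau|\Theta|^2}{n-1},\qquad-\frac{n(n+1)|\Theta^\top\theta''|^2+n\tau|\Theta|^2}{n-1},\qquad\frac{2n|\Theta^\top\theta''|^2}{n-1}.$$
Their sum is $n(|\Theta\theta'|^2-|\Theta^\top\theta''|^2)$. The mean Hessian is therefore
$$n\sum_{i\le k<j}(\gamma_i-\gamma_j)\Theta_{ji}^2\ge\nu|\Theta|^2 .$$
By Lemma 9.4, the empirical Hessian is within $\delta^2$ of its mean.

On the ball $|\Theta|\le T^{-0.35}$, every task satisfies $\kappa_k|Z\Theta|\le1/2$. The $i$-th derivatives of the projector on the range of $G+Z\Theta$ and of its pseudo-inverse are then bounded by $C(\kappa_k|Z|)^i$ and $C\kappa_k(\kappa_k|Z|)^i$, for $i\le3$. By Lemma 9.1 and 9.2,
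$$|\nabla^3\phi|\lesssim\hat{\mathbb E}\kappa_k^3\le CT^{0.34/7}.$$
Hence $\nabla^2\phi\succeq\nu/2$ on this ball.

The gradient $\nabla\phi(0)$ has mean $-n\mathbb E\theta''\theta'^\top=0$. Its second moment is at most $T^{-1}\mathbb E[|Z^\top\rho_k|^2|\alpha_k|^2]\le Cd/T$, so its norm is at most $T^{-0.48}$ with high probability. The ball thus contains a critical point $\hat\Theta$, and
$$|\hat\Theta|\le C|\nabla\phi(0)|,\qquad\text{with }\ \mathbb E|\nabla\phi(0)|^2\le C\sigma^2d/T\ \text{ if }k=r.\tag{8}$$
Let $\hat\alpha$ and $\hat\rho$ be the least squares coefficients and residual for $\hat G=G+Z\hat\Theta$. Let $\hat M_k$ have columns $\binom I{\hat\Theta}\hat\alpha$. Since $\kappa_k|Z\hat\Theta|\lesssim T^{-0.14}$,
$$|\hat\alpha-\alpha_k|+|\hat\rho-\rho_k|\le\delta^2H.\tag{9}$$

If $k=r$ and $\sigma=0$, then $\hat\Theta=0$ and $\hat M_r=M^*$. We make the same choice in the exceptional case $n=1$. There $b=0$ and $\alpha_r=\theta'$, so only the term $|Pf|^2$ remains in the Hessian, and again $\nabla^2\phi(0)\succeq\nu/2$. For $k=0$, the network is empty and $\hat\rho=y$.

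**Balanced factorizations.** Any factorization of $\hat M_k$ of width $k$ has the form $U=\binom I{\hat\Theta}N$, $a=N^{-1}\hat\alpha$. It is balanced exactly when $\Sigma=NN^\top$ solves
$$\Sigma(I+\hat\Theta^\top\hat\Theta)\Sigma=\hat{\mathbb E}\hat\alpha\hat\alpha^\top .$$
By (7), (9) and Lemma 9.4, the right side is $\mathrm{diag}(u_j^4)+O(\delta^2)$, where $u_j\in[c,C]$. The equation has a unique positive definite solution, which proves claim 2. The choice $N=\Sigma^{1/2}=\mathrm{diag}(u_j)+O(\delta^2)$ defines $\hat W_k$ and proves claim 1. This network is critical because $\hat G^\top\hat\rho=0$ on each task and $\nabla\phi(\hat\Theta)=0$.

**Spectrum.** By (7), (9) and Lemma 9.4, $\hat{\mathbb E}[X^\top\hat\rho\hat\rho^\top X]$ is within $\lesssim\delta^2$ of the diagonal matrix with entries $0$ for $j\le k$ and $n(n+1)\gamma_j+n\tau_k$ for $j>k$. An eigenpair $(\lambda^2,u)$ of the former gives the eigenvector $(u,u^\top X^\top\hat\rho/\lambda)/\sqrt2$ of $\hat S_k$. Claim 3 follows from the Weyl and Davis–Kahan inequalities. ∎

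### A.3 Proof of Lemma 4

We keep the notation of Appendix A.2. Near $\hat W_k$, write
$$U=\binom I{\hat\Theta+\Theta}N,\qquad e=Na-\hat\alpha,\qquad F^2=|\Theta|^2+\|\hat Ge\|_2^2,$$
where $N$ and $N^{-1}$ are bounded. Then $\rho=\hat\rho-\hat Ge-Z\Theta\hat\alpha-Z\Theta e$. By criticality, the excess loss $E=L(W)-L(\hat W_k)$ satisfies
$$2E=Q+2\langle\hat Ge+Z\Theta\hat\alpha,Z\Theta e\rangle+\|Z\Theta e\|_2^2,\qquad Q=\|\hat Ge+Z\Theta\hat\alpha\|_2^2-2\langle\hat\rho,Z\Theta e\rangle .$$

**A uniform Łojasiewicz inequality.** Minimizing over $e$ gives $Q\ge\nabla^2\phi(\hat\Theta)[\Theta,\Theta]\ge c|\Theta|^2$. We also have $|e|\le2\kappa_k|\hat Ge|$ and $|\hat\alpha|+\kappa_k|\hat\rho|\le H$. Hölder's inequality and Lemma 9 give
$$\|Z\Theta\hat\alpha\|_2\le C|\Theta|,\qquad|\langle\hat\rho,Z\Theta e\rangle|\le C|\Theta|\,\|\hat Ge\|_2 .$$
Hence $\frac14\|\hat Ge\|_2^2-C|\Theta|^2\le Q\le CF^2$. A convex combination of the two lower bounds yields $Q\ge cF^2$. Furthermore,
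$$\|Z\Theta e\|_2\le C|\Theta|\min(\|e\|_{5/2},D\|e\|_2).$$

Suppose that $\|W-\hat W_k\|\le\delta$, or that $\|W-\hat W_k\|_+\le\eta_0$ for a small constant $\eta_0$. The cubic and quartic terms of $2E$ are then at most a small fraction of $Q$. Consequently $cF^2\le E\le CF^2$, and the derivative of the loss along $x\mapsto(x\Theta,xe)$, with $N$ fixed, is at least $cF^2$ at $x=1$. It follows that
$$E\le C\|\nabla L\|\,(|\Theta|+\|e\|_2).$$
Since $\|e\|_2\le C_{\rm data}F$, this proves claim 1.

If $\|W-\hat W_k\|_+\le\eta_0$, we use instead $\|e\|_{2/3}\le2\|\kappa_k\|_1\|\hat Ge\|_2\le CF$ and the interpolation inequality
$$\|e\|_2\le\|e\|_{2/3}^{1/11}\|e\|_{5/2}^{10/11}.\tag{10}$$
This gives $E^{21/22}\le C\|\nabla L\|$. Since $\dot E=-\|\nabla L\|^2$ and $E(0)\le C\eta'^2$, we obtain, as long as the trajectory stays in the $\eta_0$-ball,
$$\int\|\dot W\|\,ds+\int E\,ds\le CE(0)^{1/22}\le C\eta'^{1/11}.\tag{11}$$

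**The trajectory stays in the ball.** Let $b=N^{-1}e=a-N^{-1}\hat\alpha$. Then
$$\rho=\hat\rho-Z\Theta\hat\alpha-XUb,\qquad\dot b=(XU)^\top\rho+N^{-1}\dot NN^{-1}\hat\alpha .$$
On each task, we claim that
$$|\hat\rho^\top XUb|\le4\kappa_k|\hat\rho|\,|Z\Theta|\,|XUb| .$$
If $4\kappa_k|Z\Theta|\ge1$, this is Cauchy–Schwarz. Otherwise $|XUb|=|(\hat G+Z\Theta)e|\ge|e|/(4\kappa_k)$, and the claim follows from $\hat\rho^\top XUb=\hat\rho^\top Z\Theta e$.

Completing the square in $|XUb|$ now gives
$$\tfrac d{ds}|b|^2\le H^2|Z\Theta|^2+H|\dot U||b|,$$
and therefore
$$|b(s)|\le|b(0)|+H\Big(\int_0^s|Z\Theta|^2\Big)^{1/2}+H\int_0^s|\dot U| .$$
By Minkowski's inequality and Lemma 9.3, the square root has $L^{20}$ norm at most $C(\int|\Theta|^2)^{1/2}\le C(\int E)^{1/2}$. Since $\frac25=\frac7{20}+\frac1{20}$, Hölder's inequality and (11) yield
$$\|W(s)-\hat W_k\|_+\le C\eta'^{1/22}.$$

For small $\eta'$, the trajectory thus never leaves the $\eta_0$-ball. By (11), it converges to a point where $F=0$, which is a factorization of $\hat M_k$. Finally, two applications of Lemma 9.3 give
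$$\|S_\rho-\hat S_k\|\le C\|\rho-\hat\rho\|_{20/9}\le C\|W-\hat W_k\|_+ .$$
This proves claim 2. ∎

### A.4 The transition with infinitely many tasks

In this subsection, all norms, inner products and operators $S_\rho$ are taken under $\mathbb E$. Fix $k<r$, and put $\ell=k+1$, $\lambda=\lambda_{k,\ell}$ and $G=G_\ell$. Consider columns $w_j=(u_je_j,a_j)$, for $j\le r$, which solve
$$\dot u_j=\mathbb E[a_jg_j^\top\rho],\qquad\dot a_j=u_jg_j^\top\rho,\qquad\rho=y-\sum_{j\le\ell}g_ju_ja_j .\tag{12}$$
The network $\bar A=[w_1,\dots,w_\ell]$ starts at $[W_k,\delta v_{k,\ell}]$. For $j>\ell$, the column $w_j$ starts at $v_{k,j}$ and does not affect $\rho$. We write $u=\mathrm{diag}(u_1,\dots,u_\ell)$ and $a=(a_1,\dots,a_\ell)$.

The system is well posed. Given a continuous path $u$, the heads solve on each task a linear equation with negative semidefinite matrix $-uG^\top Gu$. Locally, they are therefore bounded by an envelope, and Lipschitz in the path with an envelope as constant. Picard iteration on $u$ gives a local solution. It is global because $\bar A$ follows a gradient flow of a nonnegative loss and the other columns solve linear equations.

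The sign change of Lemma 10 at index $j$ reverses $a_j$ and preserves $\rho$ and the other heads. Hence $\mathbb E[a_jg_i^\top\rho]=0$ for $i\ne j$, and $\dot w_j=S_\rho w_j$. The quantity $u_j^2-\|a_j\|_2^2$ is conserved, so $u_j=\|a_j\|_2>0$.

**Lemma 11.** *The solution of (12) has the following properties.*

1. *At all times, $|u|\le C$ and $|a|+|\rho|\le H$.*
2. *For every $\eta>0$ there is a time $s_1\le C\log T+C_\eta$ such that*
$$\|\bar A(s_1)-W_\ell\|_+\le\eta,\qquad\int_0^{s_1}\|S_\rho\|\le\tfrac54\log(1/\delta)+C_\eta .$$
3. *For $\ell<j\le r$ and at all times,*
$$1+\int_0^su_j+\sup_{[0,s]}u_j\le Cu_j(s),\qquad|a_j|\le Hu_j,\qquad\langle w_j,v_{\ell,j}\rangle\ge cu_j,$$
*and $\langle w_j,v_{\ell,i}\rangle=0$ for $i\ne j$.*

*Proof.* **Escape.** Let $L_k=\frac12\|\rho_k\|_2^2=\frac12(m-k)\tau_k$. Since $\rho_k$ is orthogonal to $g_1,\dots,g_k$,
$$L\ge\langle\rho,\rho_k\rangle-\tfrac12\|\rho_k\|_2^2=L_k-u_\ell\mathbb E[a_\ell g_\ell^\top\rho_k]\ge L_k-\lambda u_\ell^2 .\tag{13}$$
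Initially, $L=L_k-\lambda\delta^2/2+O(\delta^4)\le L_k$. Hence $\int_0^s\|\dot{\bar A}\|^2\le\lambda u_\ell(s)^2$.

Fix a small constant $\delta_0$. Let $[0,s_0]$ be the maximal interval on which
$$u_\ell\le\delta_0,\qquad\|S_\rho-S_{\rho_k}\|\le\sqrt{\delta_0},\qquad\max_{j\le k}|u_j-u_j(0)|\le\sqrt{\delta_0}.$$
By (7), $(\lambda,v_{k,\ell})$ is the top eigenpair of $S_{\rho_k}$, with a gap at least $c$. On this interval, Lemma 5 gives $\dot u_\ell\ge0.95\lambda u_\ell$, and $\|S_\rho\|\le1.05\lambda$. Cauchy–Schwarz on unit intervals then yields $\int_0^s\|\dot{\bar A}\|\le Cu_\ell(s)$.

Let $a^\circ=(\alpha_{k,1}/u_1,\dots,\alpha_{k,k}/u_k,0)$ and $b=a-a^\circ$. Then
$$\rho=\rho_k-Gub,\qquad\dot b=-uG^\top Gub+uG^\top\rho_k-\dot a^\circ .$$
The first term does not increase $|b|$. The other two are bounded by $H(u_\ell+|\dot u|)$, and $|b(0)|\le H\delta$. Therefore $|b|\le Hu_\ell$ and $\|S_\rho-S_{\rho_k}\|\le Cu_\ell$.

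These constants do not depend on $\delta_0$. For small $\delta_0$, the interval thus ends with $u_\ell=\delta_0$, and $s_0\le\log(1/\delta)/(0.95\lambda)$. Moreover,
$$L(s_0)\le L_k-\int_0^{s_0}\dot u_\ell^2\le L_k-\lambda\delta_0^2/3 .\tag{14}$$

**No column collapses.** For $j\le\ell$, let $\rho^{(j)}$ be the least squares residual on the columns of $G$ other than $g_j$. Then
$$\tfrac12\|\rho^{(j)}\|_2^2=\tfrac12(m-k)(\tau_\ell+\gamma_j)\ge L_k .$$
Using $\rho^{(j)}$ in place of $\rho_k$ in (13) gives $L\ge L_k-Cu_j^2$. By (14), $u_j\ge c$ for all $s\ge s_0$.

**Convergence.** For $s\ge s_0$, redefine $b=a-u^{-1}\alpha_\ell$, and set
$$E=L-\tfrac12\|\rho_\ell\|_2^2=\tfrac12\|Gub\|_2^2,\qquad R=1+\int_{s_0}^s\|\dot{\bar A}\| .$$
We have $\dot b=-uG^\top Gub+u^{-2}\dot u\alpha_\ell$, so $|b|\le HR$. Also $\|b\|_{2/3}\le C\|\kappa_\ell\|_1\sqrt E$. By (10),
$$2E=-\langle\dot a,b\rangle\le C\|\dot{\bar A}\|E^{1/22}R^{10/11}.$$
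Since $\dot E=-\|\dot{\bar A}\|^2$, this implies $\frac d{ds}R^{1/11}\le-C\frac d{ds}E^{1/22}$ while $E>0$. If $E$ vanishes, $\bar A$ is stationary. Hence $R\le C$, which proves claim 1.

It follows that $\dot E\le-cE^{21/11}$, so $E\to0$ at a uniform rate in $s-s_0$. Now $ua-\alpha_\ell$ tends to zero in $L^{2/3}$ and is bounded in $L^{20/7}$. It therefore tends to zero in $L^{5/2}$, again at a uniform rate. As $u_j^2=\|u_ja_j\|_2$, we get $\|\bar A(s_0+C_\eta)-W_\ell\|_+\le\eta$. Since $\|S_\rho\|\le C$ and $1.05/0.95<5/4$, claim 2 follows.

**The remaining directions.** Let $\ell<j\le r$ and $P=I-GG^+$. Let $\mathcal F$ be generated by $\theta$, $G$, $(I-P)X$ and $(I-P)y$, and define
$$\psi=g_j^\top Py-(m-\ell)\theta_j .$$
As in (7), $\mathbb E[\psi\mid\mathcal F]=0$, and $q:=\mathbb E\psi^2=(m-\ell)(\tau_\ell+\gamma_j)$ lies in $[c,C]$.

The heads $a_1,\dots,a_\ell$ depend on the task only through $(G,G^\top y)$. Thus $g_j^\top\rho-\psi$ is $\mathcal F$-measurable, and
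$$\langle g_j^\top\rho(s),\psi\rangle=q\qquad\text{for all }s .$$
The same identity holds with $\rho_k$ or $\rho_\ell$ in place of $\rho(s)$. Integrating (12) gives
$$\sqrt q\,u_j(s)\ge\langle a_j(s),\psi\rangle=q\Big(\frac1{\sqrt2\lambda_{k,j}}+\int_0^su_j\Big).$$
Together with $|\dot u_j|\le Cu_j$ and $|\dot a_j|\le Hu_j$, this proves the first two bounds of claim 3.

The unit vectors $f=a_j/u_j$ and $f'=g_j^\top\rho_\ell/\lambda_{\ell,j}$ satisfy $\langle f+f',\psi\rangle\ge q/\lambda_{\ell,j}$. Hence
$$\langle w_j,v_{\ell,j}\rangle=\frac{u_j}{\sqrt2}\big(1+\langle f,f'\rangle\big)=\frac{u_j}{2\sqrt2}\|f+f'\|_2^2\ge cu_j .$$
The orthogonality for $i\neq j$ follows from Lemma 10. ∎

### A.5 Proof of Lemma 6

Let $\eta'>0$ be a constant, chosen at the end. Take $s_1$ from Lemma 11.2 with accuracy $\eta'/4$. The solution of (12) is a deterministic function of the task, so we can evaluate it on the data. Write $\bar\rho$ for its residual and $\bar a_j$ for its heads. Norms and operators are now empirical again.

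**Sampling errors.** Let $\mu(s)$ be the sum of the deviations $|\hat{\mathbb E}f-\mathbb Ef|$ over the functions
$$X^\top\bar\rho\bar\rho^\top X,\qquad X^\top\bar\rho\,\bar a_j\quad(j\le\ell),\qquad X^\top\bar\rho\,\bar a_j/u_j\quad(j>\ell).$$
By Lemma 9.4 and Markov's inequality, $\int_0^{s_1}\mu\le\delta^2$ with high probability. The norm $\|S_{\bar\rho}\|$ exceeds its population value by at most $\sqrt\mu$. Thus $\Lambda(s)=\int_0^s\|S_{\bar\rho}\|$ satisfies
$$e^{\Lambda(s_1)}\le C\delta^{-5/4}.$$
With high probability, we also have $\|\bar A(s_1)-W_\ell\|_+\le\eta'/2$, by (6) with $p=8/7$. By Lemma 9.4, the products $\langle w_j(s_1),v_{\ell,i}\rangle/u_j(s_1)$ are within $\delta^2$ of their population values. None of these events depends on $A(0)$.

**Tracking the network.** Let $\Delta=A-\bar A=(\Delta U,\Delta a)$, $f=\bar\rho-\rho$ and $p=X\Delta U\Delta a$. From (1),
$$\langle S_\rho A,\Delta\rangle=\langle\rho,f+p\rangle,\qquad\langle S_{\bar\rho}\bar A,\Delta\rangle=\langle\bar\rho,f-p\rangle .$$
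Their difference is
$$2\langle\bar\rho,p\rangle-\|f\|_2^2-\langle f,p\rangle\le\langle S_{\bar\rho}\Delta,\Delta\rangle+\tfrac14\|p\|_2^2 .$$
Since $\|\dot{\bar A}-S_{\bar\rho}\bar A\|\le\mu$, it follows that
$$\tfrac d{ds}\|\Delta\|\le\big(\|S_{\bar\rho}\|+CD^2\|\Delta\|^2\big)\|\Delta\|+\mu .$$
As long as $\|\Delta\|\le\sqrt\delta$, Grönwall's inequality gives
$$\|\Delta(s)\|\lesssim\delta^2e^{\Lambda(s)}\lesssim\delta^{3/4}.\tag{15}$$
So (15) holds on all of $[0,s_1]$.

By (2), $|\Delta a(s_1)|\le H\sqrt{\log T}$. Interpolating between $L^2$ and $L^{20/7}$ gives $\|\Delta a(s_1)\|_{5/2}\le C\delta^{1/6}\log T$. With Lemma 3.1, we conclude that
$$\|A(s_1)-\hat W_\ell\|_+\le\eta' .\tag{16}$$

**Tracking the remaining directions.** We have $\|S_\rho-S_{\bar\rho}\|\lesssim\|\Delta\|$ and $\|w_j\|\le Cu_j$. Moreover,
$$\tfrac d{ds}\|z_j-w_j\|\le\|S_\rho\|\,\|z_j-w_j\|+\big(C\|S_\rho-S_{\bar\rho}\|+\mu\big)u_j .$$
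By (15), $\int_0^{s_1}\|S_\rho-S_{\bar\rho}\|\le1$. Grönwall's inequality, (15) and Lemma 11.3 give
$$\|z_j(s_1)-w_j(s_1)\|\lesssim\delta^2e^{\Lambda(s_1)}\Big(1+\int_0^{s_1}u_j+\sup_{[0,s_1]}u_j\Big)\lesssim\delta^{3/4}u_j(s_1).$$

The vectors $z_j(s_1)/u_j(s_1)$ therefore have norm at most $C$. Their matrix of inner products with the $\hat v_{\ell,i}$ is within $\lesssim\delta^{3/4}$ of a diagonal matrix with entries in $[c,C]$. Its leading principal minors are thus at least $c$. Hence, at time $s_1$, all the angles in the statement are at most some $\varphi_0\in(0,\pi/2)$. The constants of Lemma 11.3 do not depend on $\eta'$, so neither does $\varphi_0$.

**Choice of $\eta'$.** Take $\eta$ small enough for Lemma 5 to preserve the cones of angle $\varphi_0$ around the exterior products of the $\hat v_{\ell,j}$. If $\ell=r$, take $\eta=1$. Let $\eta'$ be given by Lemma 4.2. By (16), $A(s)$ converges to a factorization of $\hat M_\ell$, and the angles stay at most $\varphi_0$ for all $s\ge s_1$. ∎

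### A.6 Proof of Proposition 8

**Part 1.** For almost every $(X_t)_t$ and $\Theta$, each matrix $X_t\binom I\Theta$ has rank $m$. The linear map from $\alpha$ to the labels is then onto. Given the features, $\Theta$ and the labels therefore have a joint density. No function of the data can equal $\Theta$ with positive probability, and $M^*$ determines $\Theta$.

**Part 2.** We construct an interpolant whose norm is smaller than that of $M^*$. Write $X=[G,Z]$ with $G=G_r$, and $\theta=(\theta',0)$. For $\zeta>0$, let $Q=(G^\top G+\zeta I)^{-1}$, so that $\mathbb EQ=\chi I$ for a scalar $\chi$. As $\zeta\to0$, $\chi$ increases to $1/(m-r-1)\in(0,\infty]$. Since $m\le2r$, we can fix $\zeta$ with $r\chi>1+1/r$.

Put $e=Q\,\mathrm{diag}(\gamma_j^{-1/2})_{j\le r}\,\theta'$. For a small constant $\eta$, let $M$ have columns
$$(\theta'-\eta e,\ \eta Z^+Ge).$$
It interpolates the data, since $ZZ^+=I$.

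We have $\mathbb Ee\theta'^\top=\chi\,\mathrm{diag}(\sqrt{\gamma_j})$. With high probability, the upper block of $M/\sqrt T$ thus has singular values $\sqrt{\gamma_j}-\eta\chi+O(\eta^2+\delta^2)$.

Next, $|Ge|\le C$, and $\mathbb E|Ge|^2\le r\chi$ because $QG^\top GQ\preceq Q$. Given $Ge$, the variable $|Z^+Ge|^2$ has the law of $|Ge|^2$ divided by a chi-squared variable with $d-r-m+1\ge6$ degrees of freedom. The condition on $d$ gives
$$(d-r)\,\mathbb E|Z^+Ge|^2\le\frac{d-r}{d-r-m-1}\,r\chi\le(1+1/r)\,r\chi .$$
By Chebyshev's inequality, the lower block of $M/\sqrt T$ has trace norm at most $\eta\sqrt{(1+1/r)r\chi}+O(\delta^2)$ with high probability. This is smaller than the decrease $\eta r\chi$ in the upper block.

For small fixed $\eta$ and large $T$, we conclude that $\|M\|_*\le(1-c)\|M^*\|_*$. The lower block changes $M^\top M/T$ by only $O(\eta^2)$. By Weyl's inequality, each of the top $r$ singular values of $M$ is therefore at most $1-c$ times that of $M^*$. All Ky Fan norms thus shrink by the factor $1-c$. By Ky Fan's dominance theorem, so does every unitarily invariant norm.

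Any estimator $\hat M$ in the statement has norm at most that of the interpolant $M$. One of its top $r$ singular values is then at most $1-c$ times the corresponding singular value of $M^*$. Weyl's inequality gives $\|\hat M-M^*\|_F\ge c\sqrt{\nu T}$. ∎
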